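# Agreeing on an Arm: A Black-Box Approach for Lexicographic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a lexicographic bandit problem be solved as soon as each of its $m$ objectives can be learned alone? Earlier work treats one reward model at a time and relies on confidence intervals. We give a polynomial-time black-box reduction for arbitrary reward models with bounded means, assuming a known trade-off parameter $\lambda$. Suppose that objective $j$ has a single-objective learner with expected regret at most $\rho_j\ge1$ when an adaptive adversary selects finite arm sets and attaches known prices to the arms. We define an explicit quantity $\Psi(\beta)$ from $\lambda$, the $\rho_j$ and any regret targets $\beta_1,\dots,\beta_m$. If $\Psi(\beta)\le1/3$, our reduction meets all targets in expectation, even when reward gaps are counted in absolute value. If $\Psi(\beta)>36$ and the horizon is long enough, there are such models on which no algorithm does so. Prices can be replaced by one default arm with a known reward, at the cost of a factor $O(m\ln T)$, where $T$ is the horizon. With neither, two objectives that each admit zero regret can jointly force linear regret.

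## Introduction

Many sequential decisions are judged by criteria of unequal rank. A treatment should be safe before it is effective, and effective before it is cheap. Lexicographic bandits model such problems by ordering $m$ objectives and using each one only to break the ties left by its predecessors (Tekin and Turgay 2018; Hüyük and Tekin 2021).

We study this problem without fixing a reward model. Let $\mathcal X$ be a set of arms, where an arm includes any context. Objective $i\in[m]$ has an unknown *environment*, consisting of a mean reward $\mu^i:\mathcal X\to[0,1]$ and a feedback law $P^i(\cdot\mid x)$. In round $t\in[T]$, the agent receives a finite set $\mathcal D_t\subseteq\mathcal X$, which may depend on the past. It plays $x_t\in\mathcal D_t$ and observes $y_t^1,\dots,y_t^m$. Given everything that precedes this observation, $y_t^i$ has law $P^i(\cdot\mid x_t)$, and the $m$ components may be dependent. All spaces are standard Borel and all rules are measurable.

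Let $x_t^*$ maximize $\mu(x)=(\mu^1(x),\dots,\mu^m(x))$ over $\mathcal D_t$ in lexicographic order, and write $\Delta_t(x)=\mu(x_t^*)-\mu(x)$. The general regret and its absolute version are

$$R^i(T)=\sum_{t=1}^T\Delta^i_t(x_t),\qquad \bar R^i(T)=\sum_{t=1}^T|\Delta^i_t(x_t)|. \tag{1}$$

An upper bound on $\bar R^i$ also bounds $R^i$. As in Xue et al. (2025a), the agent knows a trade-off parameter $\lambda\ge0$ such that, for all $t$ and $x\in\mathcal D_t$,

$$\Delta_t(x)\in\mathcal C:=\Big\{v\in\mathbb R^m:\ v_1\ge0,\ \ -v_i\le\lambda\max_{j<i}v_j\ \text{ for } i\ge2\Big\}. \tag{2}$$

For linear rewards in dimension $d$, Xue et al. (2025a) obtained $R^i(T)=\widetilde O((1+\lambda+\dots+\lambda^{i-1})d\sqrt T)$. They suggested that their method should carry over to other bandit models, and several models have since been treated in this way.

This line of work has three limitations. First, every model needs its own algorithm and analysis. Second, the algorithms filter arms through confidence intervals, which some of the best single-objective algorithms do not produce (Foster and Rakhlin 2020). Third, the filters use one confidence width for all objectives. They therefore do not show how regret can be divided among objectives of different difficulty.

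We address all three by treating single-objective learners as black boxes. Let $\rho_j\ge1$ bound the regret of the learner for objective $j$. Put $c_{jj}=1$ and $c_{ij}=\max\{\lambda,\lambda^{i-j}\}$ for $i>j$. For regret targets $\beta\in(0,\infty)^m$, define

$$\Psi(\beta)=\sum_{j=1}^m\rho_j\max_{i\ge j}\frac{c_{ij}}{\beta_i}. \tag{3}$$

Our results are as follows.

- If the learners tolerate adaptively chosen arm sets and known prices, then $\mathbb E\bar R^i(T)\le3\Psi(\beta)\beta_i$ can be achieved for all $i$ at once (Theorem 1).
- If they tolerate a default arm in place of prices, the same holds up to a factor $O(m\ln T)$ (Theorem 2). For every model that contains default arms, the lexicographic and single-objective minimax regrets therefore agree up to $O(\ln T)$ factors, for fixed $m$ and $\lambda$ (Corollary 1).
- In the worst case over models, Theorem 1 gives the whole region of attainable absolute regrets up to a universal constant, for targets below a constant fraction of $T$ (Theorem 3).

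The main obstacle is that the learners disagree about which arm to play, while each guarantee holds only if that learner's own choices are played. We make them agree by showing each learner different prices.

## Related Work

### Stochastic Bandits

A *learner* maps its own history and the current *offer* to a distribution over choices. We use three single-objective games, each lasting $T$ rounds.

- **Plain game.** An offer is a nonempty finite set $S$. Choosing $x\in S$ has regret $\max_S\mu-\mu(x)$.
- **Priced game.** An offer also contains prices $p:S\to[0,1]$. Choosing $x$ has regret $\max_S(\mu-p)-(\mu-p)(x)$.
- **Default game.** An offer is a finite set $S$, possibly empty, and a value $\tau\in[0,1]$. The learner chooses an arm of $S$ or a default arm, which pays $\tau$ and reveals nothing. Regret is measured against $\max\{\tau,\max_S\mu\}$.

A learner has *guarantee* $\rho$ in an environment if its expected total regret there is at most $\rho$ against every adaptive randomized choice of offers.

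Many standard algorithms already have priced guarantees. If $|\hat\mu_t-\mu|\le w_t$, then maximizing $\hat\mu_t+w_t-p$ has regret at most $2w_t(x_t)$, and the usual bounds on the summed widths hold for any sequence of arms. With sub-Gaussian noise and the usual norm bounds, this gives:

- $\widetilde O(d\sqrt T)$ for linear rewards (Abbasi-Yadkori, Pál, and Szepesvári 2011);
- $\widetilde O(\sqrt{sdT})$ for $s$-sparse linear rewards (Abbasi-Yadkori, Pál, and Szepesvári 2012);
- $\widetilde O(\sqrt{d_ET\ln|\mathcal F|})$ for a finite class $\mathcal F$ of eluder dimension $d_E$ (Russo and Van Roy 2013).

For any finite class, bounded rewards and at most $K$ arms per round, SquareCB has guarantee $O(\sqrt{KT\ln|\mathcal F|})$ (Foster and Rakhlin 2020). Here the prices become part of the context, which leaves $|\mathcal F|$ unchanged.

Corralling also combines bandit algorithms (Agarwal et al. 2017). It competes with the best of several learners on one objective and needs them to be stable under importance weighting. We need all learners to succeed, on different objectives.

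### Multiobjective Bandits

Drugan and Nowé (2013) studied Pareto and scalarized regret. Hüyük and Tekin (2021) obtained priority-based regret $\widetilde O(T^{2/3})$ under lexicographic order. Under condition (2), there are algorithms for linear bandits (Xue et al. 2025a), Lipschitz bandits, together with a lower bound (Xue et al. 2025b), multi-armed bandits (Xue et al. 2026a), and generalized low-rank matrix bandits (Xue et al. 2026b). These are the works closest to ours, and all use model-specific confidence intervals. We know of no earlier reduction for arbitrary reward models.

Several of our ingredients are classical. Thresholded comparison is the lexicographic semiorder of Tversky (1969). Personalized prices that produce agreement underlie Lindahl equilibrium (Foley 1970), and our price updates resemble ascending auctions (Demange, Gale, and Sotomayor 1986). Preserving the distribution that a black box expects is a theme of reductions in mechanism design (Hartline, Kleinberg, and Malekian 2011). Our outer loop adapts the computation of maximal lotteries (Fishburn 1984) by exponential weights (Freund and Schapire 1999; Dudík et al. 2015).

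## Algorithms

We first present the reduction for priced learners and then remove the prices.

Learner $\mathcal A_j$ is responsible for objective $j$, and we access it in two ways. A *call* presents an offer and draws a fresh sample of the learner's choice, without changing its history. *Committing* a call appends its offer, its choice and the resulting feedback to that history. In each round we make many calls and commit exactly one per learner. The regret of a call is the regret its choice has for its offer. We write $[a]_+=\max\{a,0\}$.

### Priced Learners: COLO

Our algorithm, Consensus under Lexicographic Ordering (COLO), has three components.

**Multi-scale Comparison.** Lexicographic order is discontinuous, so we replace it with a score that tolerates errors. Define

$$\gamma_j=\min_{i\ge j}\frac{\beta_i}{c_{ij}},\qquad \|v\|_1=\sum_j\frac{|v_j|}{\gamma_j},\qquad \|v\|_\infty=\max_j\frac{|v_j|}{\gamma_j},$$

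where division by zero gives $\infty$. Both norms are weighted throughout the paper. We have $\gamma_j\le\beta_j$, $\Psi(\beta)=\sum_j\rho_j/\gamma_j$, and $\Gamma:=\sum_j1/\gamma_j\le\Psi(\beta)$.

For $s>0$, let $\sigma_s(v)$ be the sign of the first coordinate with $|v_j|>s\gamma_j$, or zero if there is none. The score integrates this comparison over all scales:

$$\phi(v)=\int_0^\infty\sigma_s(v)\,ds. \tag{4}$$

The integrand has at most $m$ breakpoints, so $\phi$ is easy to compute.

**Proposition 1** *(a) $\phi(-v)=-\phi(v)$ and $|\phi(v)|\le\|v\|_\infty$. (b) If $v\in\mathcal C$, then $\phi(v)=\|v\|_\infty$. (c) If $h\ge0$ and $v\le u+h$ coordinatewise, then $\phi(v)\le\phi(u)+2\|h\|_1$.*

**Ascending Price Auction.** Given positive integer weights $a_x$, put $A=\sum_xa_x$ and $\hat q(x)=a_x/A$. Algorithm 1 makes any learner choose the arms in exactly the proportions $\hat q$. The prices needed to achieve this reveal how the learner compares the arms.

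> **Algorithm 1: Ascending Price Auction (APA)**
>
> **Require:** a learner, arm set $\mathcal D$, weights $a$, integer $L\ge2$
>
> 1. Set $z(x)=0$ for all $x\in\mathcal D$.
> 2. While $\min z<L$:
>    - Call the learner on $S=\{x:z(x)<L,\ z(x)\le\min z+1\}$ with prices $z-\min z$.
>    - If it chooses $x$, increase $z(x)$ by $1/(La_x)$.
> 3. For $x'\ne x$, let $G(x',x)$ be the average of $z(x')-L/2$ over the calls that chose $x$, clipped to $[-1,1]$. Set $G(x,x)=0$.
> 4. **Return** $G$.

**Proposition 2** *APA makes $N=L^2A$ calls, of which exactly $N\hat q(x)$ choose $x$. Its output satisfies $G(x',x)=-G(x,x')$. If $\bar r$ is the average regret of these calls under a mean reward $\mu:\mathcal D\to[0,1]$, then for every $x'\in\mathcal D$,*

$$\mathbb E_{x\sim\hat q}\big[\mu(x')-\mu(x)-G(x',x)\big]_+\le\bar r+2/L.$$

Proposition 2 holds for every sequence of answers. The learner need not respond to prices continuously or monotonically.

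**Consensus.** Running APA with the same weights for all learners lets us pick one call from each so that all of them choose the same arm. It remains to find weights for which no arm scores much higher than the arm played. Since $\phi(G(x',x))$ is antisymmetric, exponential weights can do this.

> **Algorithm 2: Consensus under Lexicographic Ordering (COLO)**
>
> **Require:** learners $\mathcal A_1,\dots,\mathcal A_m$, parameter $\lambda$, targets $\beta$, horizon $T$, a subroutine (Algorithm 1 or 3)
>
> Set $L=7T$. In each round $t$:
>
> 1. Set $K=\max\{2,|\mathcal D_t|\}$ and $M=\lceil2L^2\ln K\rceil$. Let $q_1$ be uniform on $\mathcal D_t$.
> 2. For stages $\ell=1,\dots,M$:
>    - Set $a_x=1+\lfloor LKq_\ell(x)\rfloor$ and $\hat q_\ell(x)=a_x/A$.
>    - Run the subroutine on each learner, making $N_\ell$ calls to each. Collect the outputs as $G_\ell=(G_\ell^1,\dots,G_\ell^m)$.
>    - Set $g_\ell(x')=\mathbb E_{x\sim\hat q_\ell}\phi(G_\ell(x',x))$ and $q_{\ell+1}\propto q_\ell\exp(g_\ell/(L\Gamma))$.
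> 3. Draw $\ell$ uniformly from $[M]$, and draw $x_t\sim\hat q_\ell$.
> 4. For each learner, select one of its calls from stage $\ell$. Each call that chose $x_t$ has probability $1/(N_\ell\hat q_\ell(x_t))$. Divide any remaining probability equally among the calls that chose the default arm.
> 5. Play $x_t$ and commit the selected calls. Learner $j$ receives $y_t^j$ if its call chose $x_t$.

With APA, no probability remains in Step 4.

**Theorem 1** *Suppose that (2) holds and that each $\mathcal A_j$ has guarantee $\rho_j\ge1$ in the priced game for objective $j$. For any $\beta\in(0,\infty)^m$, COLO with APA satisfies*

$$\mathbb E\bar R^i(T)\le3\Psi(\beta)\,\beta_i\qquad\text{for all }i\in[m].$$

*It makes $O(mKT^5\ln K)$ calls per round.*

**Remark 1** If the $\rho_j$ are known, we can take $\beta_i=\max_{j\le i}j^2c_{ij}\rho_j$. Then $\Psi(\beta)\le\pi^2/6$, and

$$\mathbb E\bar R^i(T)\le5\max_{j\le i}j^2c_{ij}\rho_j .$$

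This bound does not depend on the objectives of lower priority. For example, a linear first objective keeps regret $\widetilde O(d\sqrt T)$ when the second objective comes from an arbitrary finite class. The second then has regret $\widetilde O(\lambda d\sqrt T+\sqrt{KT\ln|\mathcal F|})$.

**Remark 2** If all $\rho_j=\rho$ and $\lambda\ge2$, the choice $\beta_i=\lambda^{i-1}$ gives $\mathbb E\bar R^i(T)\le6\lambda^{i-1}\rho$. This has the form of the bound of Xue et al. (2025a), with $d\sqrt T$ replaced by the priced regret of any model.

**Remark 3** The reduction adds no dependence on $K$ to the regret. If $\mathcal D_t$ is infinite, COLO can be run on a finite subset that approximates every mean vector within $1/T$ in each coordinate, such as a net in the linear model. The constant $3$ then becomes $5$ (Appendix C).

### Removing the Prices

Without prices, we can still test an arm against a default value. Locating every arm this way would take too many tests. Algorithm 3 therefore locates an arm only to an accuracy proportional to its distance from the median arm. Let

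$$J=(24m+3)\lceil\log_2L\rceil.$$

> **Algorithm 3: Median-Centered Bisection (MCB)**
>
> **Require:** a learner, arm set $\mathcal D$, weights $a$, integer $L\ge2$
>
> *Test*$(\tau)$ makes $2A$ calls with default value $\tau$. Each call offers the arms $x$ chosen fewer than $a_x$ times so far in this test. Arm $x$ *passes* if it is chosen $a_x$ times.
>
> 1. Set $u(x)=0$ and declare every arm active.
> 2. For $k=1,\dots,\lceil\log_2L\rceil$, with $\delta=2^{-k}$:
>    - Let $\bar u$ be a median of $u(x)$ under $x\sim\hat q$.
>    - Deactivate every arm with $|u(x)-\bar u|>(24m+2)\delta$.
>    - For each value $v$ that $u$ now takes on active arms, run Test$(v+\delta)$. Set $u(x)=v+\delta$ for the active arms of value $v$ that pass.
> 3. Run Test$(0)$, ignoring the result, until $J$ tests have been run in total.
> 4. **Return** $G(x',x)=u(x')-u(x)$.

**Proposition 3** *MCB makes $N=2AJ$ calls, of which at most $N\hat q(x)$ choose $x$. If $\bar r$ is their average regret under a mean reward $\mu:\mathcal D\to[0,1]$, then for every $x'\in\mathcal D$,*

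$$\mathbb E_{x\sim\hat q}\big[\mu(x')-\mu(x)-G(x',x)\big]_+\le4J\bar r+\frac1L+\frac1{6m}\mathbb E_{x\sim\hat q}|G(x',x)|.$$

The last term need not be small, but condition (2) allows it to be absorbed.

**Theorem 2** *Suppose that (2) holds and that each $\mathcal A_j$ has guarantee $\rho_j\ge1$ in the default game for objective $j$. For any $\beta\in(0,\infty)^m$, COLO with MCB makes $\mathrm{poly}(m,K,T)$ calls per round and satisfies*

$$\mathbb E\bar R^i(T)\le17J\,\Psi(\beta)\,\beta_i\qquad\text{for all }i\in[m].$$

A class $\mathcal M$ of environments *contains default arms* if, for each $\tau\in[0,1]$, some arm has mean $\tau$ and constant feedback $\tau$ throughout $\mathcal M$. Let $\mathfrak R$ be the minimax expected regret of $\mathcal M$ in the plain game. Let $\mathfrak R_{\rm lex}$ be the minimax value of $\max_i\mathbb E\bar R^i(T)$ when all $m$ environments belong to $\mathcal M$ and (2) holds.

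**Corollary 1** *If $\mathcal M$ contains default arms, then*

$$\mathfrak R\ \le\ \mathfrak R_{\rm lex}\ \le\ 17J(\mathfrak R+1)\sum_{k=0}^{m-1}\max\{1,\lambda\}^k.$$

*The same holds with $R^i$ in place of $\bar R^i$.*

## Lower Bound

We now show that $\Psi$ is the right quantity. The result applies to all algorithms, including those designed for the model at hand.

**Theorem 3** *Let $\lambda\ge0$, $\rho_1,\dots,\rho_m\ge1$ and $\beta\in(0,\infty)^m$. Suppose that $\Psi(\beta)>36$ and $T\ge4\lceil2\max_i\beta_i\rceil$. There is a finite family of instances on one finite arm set, all satisfying (2), with the following properties.*

1. *For each $j$, a single learner has guarantee $\rho_j$ for objective $j$ on the whole family, in both the priced game and the default game.*
2. *Every algorithm has $\mathbb E\bar R^i(T)>\beta_i$ for some instance and some $i$.*

*If $\beta_i\ge\lambda\beta_j$ for all $j<i$, the second property also holds for $R^i(T)$.*

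**Remark 4** With all $\rho_j=\rho$ and $T$ large, Theorems 1 and 3 show that the best common bound on the $m$ absolute regrets, in the worst case over models, is

$$\Theta\Big(\rho\sum_{k=0}^{m-1}\max\{1,\lambda\}^k\Big).$$

Thus no general reduction avoids exponential growth of the absolute regret when $\lambda>1$. A factor $m$ is needed even when $\lambda=0$, where one arm is best for every objective. Particular models can be easier: with shared linear features and fixed $\lambda<1$, the bound of Xue et al. (2025a) has no such factor.

## Further Discussion

This section examines the assumptions of the reduction. Plain learners are not enough on their own, and $\lambda$ cannot simply be left unknown.

**Proposition 4** *(a) For every $T$, there is a two-objective family with $\lambda=0$ in which each objective has plain guarantee $0$, but every algorithm has $\mathbb E[R^1(T)+R^2(T)]\ge T/2$ on some instance.*

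*(b) For every integer $C\ge1$, there is a two-objective family with priced guarantees $\rho_1=\rho_2=1$, consisting of one instance with $\lambda=0$ and others with $\lambda=2C$. Any algorithm with $\mathbb ER^2(T)\le C$ on the first instance has $\mathbb ER^1(T)\ge T/(4C)$ on one of the others.*

In part (a), a learner always knows a best arm but cannot tell which other arms tie with it. This obstruction disappears when rewards can be predicted. An objective has *regression error* $\mathcal E$ if some online predictor $\hat\mu_t$, based on past feedback, satisfies $\mathbb E\sum_t(\hat\mu_t(x_t)-\mu(x_t))^2\le\mathcal E$ for every adaptive sequence of at most $T$ arms. Finite classes with bounded observed rewards have $\mathcal E=O(\ln|\mathcal F|)$ (see Foster and Rakhlin 2020).

**Proposition 5** *A plain guarantee $\rho\ge1$ and regression error $\mathcal E$ yield a default guarantee $O(\sqrt{\rho T}+\mathcal E^{1/3}T^{2/3})$.*

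Theorem 2 therefore applies to ordinary learners in such models, at a polynomial loss in the rate.

## Conclusion and Future Work

We reduced lexicographic bandits with a known trade-off parameter to single-objective bandits with prices or default arms. For priced learners, the reduction attains the worst-case frontier of absolute regrets up to a universal constant.

Three questions remain. The number of calls is polynomial but too large for practice. We do not know whether the factor $J$ in Theorem 2 is necessary. For the signed regret $R^i$, our lower bound covers only targets with $\beta_i\ge\lambda\beta_j$ for all $j<i$.

## Appendix A: Proof of Proposition 1

Part (a) holds because $\sigma_s$ is odd and vanishes for $s\ge\|v\|_\infty$.

For (b), we first show that $\lambda\gamma_j\le\gamma_i$ whenever $j<i$. For every $k\ge i$, the definition of $c$ gives $\lambda c_{ki}\le c_{kj}$. Hence $\lambda\gamma_jc_{ki}\le\gamma_jc_{kj}\le\beta_k$, which proves the claim.

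Let $v\in\mathcal C$ and $0<s<\|v\|_\infty$, and let $i$ be the first index with $|v_i|>s\gamma_i$. If $v_i<0$, then $i\ge2$ and

$$s\gamma_i<-v_i\le\lambda\max_{j<i}v_j\le\lambda s\max_{j<i}\gamma_j\le s\gamma_i,$$

a contradiction. So $\sigma_s(v)=1$ for all such $s$.

For (c), round $v_j$ to $1$ if it exceeds $s\gamma_j$, to $-1$ if it is below $-s\gamma_j$, and to $0$ otherwise. Then $\sigma_s(v)$ is the lexicographic sign of the rounded vector. Both operations are monotone, so $\phi(v)\le\phi(u+h)$.

The rounded values of $u_j$ and $u_j+h_j$ differ only if $s\gamma_j$ or $-s\gamma_j$ lies in $[u_j,u_j+h_j]$. The set of such $s>0$ has measure $h_j/\gamma_j$. Thus $\sigma_s(u+h)$ and $\sigma_s(u)$ differ on a set of measure at most $\|h\|_1$, and by at most $2$. ∎

## Appendix B: Proof of Proposition 2

While the auction runs, an arm minimizing $z$ is offered, and all offered prices lie in $[0,1]$. Each $z(x)$ rises from $0$ to $L$ in steps of $1/(La_x)$. So $x$ is chosen exactly $L^2a_x$ times. Write $\mathrm{av}_x$ for the average over those calls, with $z$ evaluated before the increment.

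Fix $x\ne x'$. The product $z(x)z(x')$ rises from $0$ to $L^2$. It increases by $z(x')/(La_x)$ when $x$ is chosen, and symmetrically when $x'$ is chosen. Therefore

$$L\,\mathrm{av}_x\,z(x')+L\,\mathrm{av}_{x'}\,z(x)=L^2.$$

This proves antisymmetry before clipping, and clipping preserves it.

Consider a call that chooses $x$ and has regret $r\ge0$. We claim that

$$\mu(x')-\mu(x)\le z(x')-z(x)+r+\mathbb I\{z(x)\ge L-1\}. \tag{5}$$

There are three cases.

- If $x'$ is offered, (5) follows from the definition of $r$.
- If $z(x')>\min z+1$, an offered minimizer $x_0$ of $z$ satisfies $\mu(x_0)-z(x_0)\ge\mu(x')-z(x')$. Comparing $x$ with $x_0$ gives (5).
- Otherwise $z(x')=L\le\min z+1\le z(x)+1$, and the right side of (5) is at least $1$.

The indicator has average $1/L$, and $\mathrm{av}_x\,z(x)=L/2-1/(2La_x)$. Averaging (5) gives

$$\mu(x')-\mu(x)\le G(x',x)+\mathrm{av}_x\,r+2/L$$

before clipping. The inequality survives clipping because its left side is at most $1$, and it is trivial for $x'=x$. The result follows because $\mathbb E_{x\sim\hat q}\mathrm{av}_x\,r=\bar r$. ∎

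## Appendix C: Proof of Theorem 1

The next two lemmas hold for both subroutines. Let $\bar r^j_{t\ell}$ be the average regret of the calls to learner $j$ in stage $\ell$ of round $t$.

**Lemma 1** *For each $j$, $\ \mathbb E\sum_{t=1}^T\frac1M\sum_{\ell=1}^M\bar r^j_{t\ell}\le\rho_j$.*

*Proof.* At most $N_\ell\hat q_\ell(x)$ calls choose $x$. If this inequality is strict for some $x$, then some call chose the default arm. Hence Step 4 is well defined.

Condition on everything up to the end of Step 2, and on the stage $\ell$ drawn in Step 3. A call that chose $x$ is committed with probability $\hat q_\ell(x)/(N_\ell\hat q_\ell(x))=1/N_\ell$. The default calls share the rest equally. So the committed call is uniform among the $N_\ell$ calls, and the quantity in the lemma is the expected total regret of the committed calls.

It remains to show that these calls form a valid run of learner $j$. Let $H$ be its history before round $t$. Let $(O,X)$ be the committed offer and choice, and let $(O_{\ell k},X_{\ell k})$ be those of call $k$ in stage $\ell$. Given the past and $\mathcal D_t$, every bounded measurable $\psi$ satisfies

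$$\mathbb E\,\psi(H,O,X)=\sum_{\ell,k}\mathbb E\left[\frac{\mathbb I\{k\le N_\ell\}}{MN_\ell}\,\psi(H,O_{\ell k},X_{\ell k})\right].$$

Both $N_\ell$ and $O_{\ell k}$ are determined before $X_{\ell k}$ is drawn from $\mathcal A_j(H,O_{\ell k})$. We may therefore replace $\psi$ by its average over that distribution without changing either side. Thus $X$ has law $\mathcal A_j(H,O)$ given $(H,O)$. If $X$ is not the default arm, then $X=x_t$, and its feedback has law $P^j(\cdot\mid X)$.

Consequently, the learner's history has the law it would have against the adversary that draws each offer from the conditional law of $O$ given $H$. The guarantee applies to this adversary. ∎

**Lemma 2** *In every round, $\frac1M\sum_\ell g_\ell(x')\le3\Gamma/L$ for all $x'\in\mathcal D_t$.*

*Proof.* Since $|G^j_\ell|\le1$, Proposition 1(a) gives $|g_\ell|\le\Gamma$. Since $G_\ell$ is antisymmetric and $\phi$ is odd, $\mathbb E_{\hat q_\ell}g_\ell=0$.

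We have $a_x\ge LKq_\ell(x)$ and $A\le(L+1)K$, so $\hat q_\ell\ge\frac L{L+1}q_\ell$. It follows that $\sum_x|q_\ell(x)-\hat q_\ell(x)|\le2/L$, and hence $\mathbb E_{q_\ell}g_\ell\le2\Gamma/L$.

Put $\eta=1/(L\Gamma)$. Telescoping the normalizing constants and applying Hoeffding's lemma gives

$$\eta\sum_\ell g_\ell(x')-\ln K\le\sum_\ell\ln\mathbb E_{q_\ell}e^{\eta g_\ell}\le M\Big(\frac2{L^2}+\frac1{2L^2}\Big).$$

Now use $\ln K\le M/(2L^2)$. ∎

To prove the theorem, fix a round and a stage, and set $h(x)=[\Delta_t(x)-G_\ell(x_t^*,x)]_+$ coordinatewise. By (2) and Proposition 1(b,c),

$$\mathbb E_{x\sim\hat q_\ell}\|\Delta_t(x)\|_\infty\le g_\ell(x_t^*)+2\,\mathbb E_{x\sim\hat q_\ell}\|h(x)\|_1. \tag{6}$$

Proposition 2 bounds the last expectation by $\sum_j\bar r^j_{t\ell}/\gamma_j+2\Gamma/L$. Average over stages, sum over rounds, and apply both lemmas:

$$\mathbb E\sum_t\|\Delta_t(x_t)\|_\infty\le\frac{7T\Gamma}L+2\sum_j\frac{\rho_j}{\gamma_j}\le3\Psi(\beta).$$

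The regret bound follows from $|\Delta_t^i|\le\beta_i\|\Delta_t\|_\infty$. The number of calls per round is at most $mML^2(L+1)K$. ∎

For Remark 3, replace $x_t^*$ inside $G_\ell$ and $g_\ell$ by its approximation in the finite subset. The bound on $\mathbb E\|h\|_1$ grows by $\Gamma/T$, which adds $2\Gamma\le2\Psi(\beta)$ in total.

## Appendix D: Proofs of Proposition 3, Theorem 2 and Corollary 1

**Proof of Proposition 3.** At level $k$, the active values are multiples of $2\delta$ within $(24m+2)\delta$ of $\bar u$. There are at most $24m+3$ of them, so Step 2 uses at most $J$ tests. Each test chooses $x$ at most $a_x$ times, which proves the counting claims. All values of $u$ and all thresholds lie in $[0,1]$.

Consider a test with threshold $\tau$ and average regret $r_\tau$. At least half of its calls choose the default arm, and an arm that fails is offered in every call. Also, each choice of $x$ has regret at least $[\tau-\mu(x)]_+$. Hence

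$$\mu(x)\le\tau+2r_\tau\ \text{ if $x$ fails},\qquad\sum_{x\text{ passes}}\hat q(x)[\tau-\mu(x)]_+\le2r_\tau. \tag{7}$$

Let $\xi=2J\bar r$, which is the sum of $2r_\tau$ over all tests. An arm with final value $u(x)>0$ has passed a test with threshold $u(x)$. So (7) gives

$$\mathbb E_{x\sim\hat q}[u(x)-\mu(x)]_+\le\xi. \tag{8}$$

Next, an arm $x'$ that has stayed active through level $k$ satisfies $\mu(x')\le u(x')+2^{-k}+\xi$ at the end of that level. This is clear for $k=0$. Passing the next test leaves the right side unchanged, and failing it gives the new bound by (7). For an arm that is never deactivated, the final term $2^{-k}$ is at most $1/L$.

Suppose instead that $x'$ is deactivated at a level with step $\delta$. Then $\mu(x')\le u(x')+2\delta+\xi$. At that moment, at least half of the $\hat q$-mass lies at distance more than $(24m+2)\delta$ from $u(x')$. From then on, $u(x')$ is fixed and every other value moves by less than $2\delta$. Hence $\mathbb E_{x\sim\hat q}|G(x',x)|\ge12m\delta$.

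In both cases,

$$\mu(x')-u(x')\le\xi+\frac1L+\frac1{6m}\mathbb E_{x\sim\hat q}|G(x',x)|.$$

Combining this with (8) completes the proof. ∎

**Proof of Theorem 2.** Fix a round and a stage, and define $h$ as in (6). Abbreviate

$$G(x)=G_\ell(x_t^*,x),\quad g=g_\ell(x_t^*),\quad \bar h=\mathbb E_{\hat q_\ell}\|h\|_1,\quad \zeta=4J\sum_j\frac{\bar r^j_{t\ell}}{\gamma_j}+\frac\Gamma L.$$

The set $\mathcal C$ is closed under increasing coordinates, and $G(x)+h(x)\ge\Delta_t(x)$. Thus $G(x)+h(x)\in\mathcal C$, and Proposition 1 gives

$$\|G(x)\|_\infty\le\phi(G(x)+h(x))+\|h(x)\|_1\le\phi(G(x))+3\|h(x)\|_1.$$

Apply Proposition 3 to each objective and use $\|G\|_1\le m\|G\|_\infty$. We obtain $\bar h\le\zeta+(g+3\bar h)/6$, that is, $\bar h\le2\zeta+g/3$. By (6),

$$\mathbb E_{x\sim\hat q_\ell}\|\Delta_t(x)\|_\infty\le\tfrac53g+4\zeta.$$

Lemmas 1 and 2 now give

$$\mathbb E\sum_t\|\Delta_t(x_t)\|_\infty\le\frac{9T\Gamma}L+16J\Psi(\beta)\le17J\Psi(\beta).$$

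Each round uses at most $2mMJ(L+1)K$ calls. ∎

**Proof of Corollary 1.** A plain learner for $\mathcal M$ plays the default game by adding the appropriate default arm to its offer. Theorem 2 with $\rho_j=\mathfrak R+1$ and $\beta_i=1$ gives the upper bound. For the lower bound, let all objectives have the same environment and the same realized feedback. Condition (2) then holds, and every $R^i=\bar R^i$ equals the regret in the plain game. ∎

## Appendix E: Proof of Theorem 3

**Construction.** Put $D=\lceil2\max_i\beta_i\rceil$ and $\epsilon_j=\gamma_j/D\le1/2$. Let $i(j)$ be the smallest index attaining the minimum that defines $\gamma_j$. Then

$$c_{i(j)j}\,\epsilon_j=\beta_{i(j)}/D\le1/2. \tag{9}$$

Let $n_j=\lfloor\rho_j/\epsilon_j\rfloor$. Since $\rho_j/\epsilon_j\ge2$, we have $n_j\ge\frac23D\rho_j/\gamma_j$.

Split $[m]$ into three classes: the indices with $i(j)=j$, the remaining odd indices, and the remaining even indices. One class $I$ has $\sum_{j\in I}\rho_j/\gamma_j>12$. Therefore $n:=\sum_{j\in I}n_j>8D$.

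The arm set consists of a safe arm with base vector $0$ and, for each $j\in I$, a group of $n_j$ arms with base vector

$$b_j=\begin{cases}0,& i(j)=j,\\ -\lambda\epsilon_j\mathbf e_{i(j)},& i(j)>j,\ \lambda<1,\\ \sum_{k=j+1}^{i(j)}(-\lambda)^{k-j}\epsilon_j\mathbf e_k,& i(j)>j,\ \lambda\ge1.\end{cases}$$

Here $\mathbf e_k$ is the $k$-th unit vector. In the *null instance*, each arm has mean $(\frac12,\dots,\frac12)$ plus its base vector. For each arm $x^\circ$ of each group $j$, the *instance $x^\circ$* adds $\epsilon_j\mathbf e_j$ to the mean of that arm alone. Feedback equals the mean, without noise. All means lie in $[0,1]$ by (9).

**Single-objective guarantees.** Objective $j$ is known if $j\notin I$. Otherwise it is known except for a possible bonus $\epsilon_j$ on one arm of group $j$. Let the learner credit this bonus to every arm of the group that it has not played, use true values elsewhere, and choose greedily. Its values never underestimate. In either game, its regret in a round is therefore at most the overestimate of its choice. The total is at most $n_j\epsilon_j\le\rho_j$.

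**Condition (2).** We check that the gaps from the safe arm in the null instance, and from $x^\circ$ in instance $x^\circ$, lie in $\mathcal C$. This also shows that these arms are optimal, because the first nonzero coordinate of a vector in $\mathcal C$ is positive. The nonzero gaps have the forms

$$-b_j,\qquad\epsilon_j\mathbf e_j+b_j,\qquad\epsilon_j\mathbf e_j+b_j-b_{j'}\qquad(j,j'\in I).$$

In the first two cases of the definition of $b_j$, we have $-b_{j'}\ge0$ and $\epsilon_j\mathbf e_j+b_j\in\mathcal C$, which suffices.

In the third case, $i(j)$ is the smallest minimizer of $\beta_i\lambda^{-i}$ over $i\ge j$. Hence

$$i(k)=i(j)\quad\text{and}\quad\epsilon_k=\lambda^{k-j}\epsilon_j\qquad\text{for }j\le k\le i(j). \tag{10}$$

Call a vector a *run* if it is supported on an interval, its first entry there is positive, and each later entry there is $-\lambda$ times its predecessor. A sum of runs with disjoint supports lies in $\mathcal C$. Both $-b_j$ and $\epsilon_j\mathbf e_j+b_j$ are runs.

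If $i(j)\ne i(j')$, then (10) makes the intervals $[j,i(j)]$ and $[j',i(j')]$ disjoint. The third form is then a sum of two disjoint runs. If $i(j)=i(j')$, then (10) and the common parity of $j$ and $j'$ make the overlapping entries cancel. What remains is a run on $[j,j']$ if $j\le j'$, and a run on $[j'+1,j-1]$ if $j>j'$.

**Regret.** Suppose that an algorithm meets all targets in the null instance. Since $n>8D$, some group arm $x^\circ$ is played in the first $4D$ rounds of that instance with probability below $1/2$. Let $j$ be its group, and put $i=i(j)$.

Call an arm *marked* if coordinate $i$ of its base vector is nonzero. By the construction, and by (10) when $\lambda\ge1$, a marked arm belongs to a group $j'$ with $i(j')=i$. By (9), this coordinate has magnitude $\beta_i/D$. So the expected number of marked plays in the null instance is at most $D$.

Let $E$ be the event that $x^\circ$ is not played in the first $4D$ rounds. Using the same random bits, the runs in the null instance and in instance $x^\circ$ coincide on $E$ during those rounds. The number $U$ of unmarked plays in those rounds satisfies

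$$\mathbb E[U\,\mathbb I_E]\ge4D\,\mathbb P(E)-D>D.$$

In instance $x^\circ$, the optimal arm has $\mu^i=\frac12\pm\beta_i/D$, and every unmarked arm other than $x^\circ$ has $\mu^i=\frac12$. Hence $\mathbb E\bar R^i(T)>\beta_i$.

Finally, if $\beta_i\ge\lambda\beta_j$ for all $j<i$, then $\beta_i\ge c_{ij}\beta_j$, so $i(j)=j$ for every $j$. All gaps are then nonnegative, and $R^i=\bar R^i$. ∎

## Appendix F: Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Both families have noiseless feedback.

(a) Take the arms $1,\dots,2^{T+1}$. For a hidden arm $a$, let $\mu^1(x)=\mathbb I\{x\ge a\}$ and $\mu^2(x)=\mathbb I\{x\le a\}$. In any offer, the largest arm is optimal for the first objective and the smallest is optimal for the second. Arm $a$ has mean $(1,1)$, so (2) holds with $\lambda=0$. Every other play adds $1$ to $R^1+R^2$.

Fix the algorithm's random bits. Until it plays $a$, the feedback takes only two values, so fewer than $2^T$ arms can be played after such histories. A uniformly random $a$ is therefore never played with probability at least $1/2$.

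(b) The first instance has one arm with mean $(0,1)$ and $2C$ arms with mean $(0,0)$. Each other instance changes one of the latter means to $(1/(2C),0)$. The greedy learner of Appendix E has guarantee $1$ for each objective.

If $\mathbb ER^2(T)\le C$ in the first instance, then one of the $2C$ arms is never played with probability at least $1/2$. The same is true in the instance that raises this arm. On that event, the first objective has regret $T/(2C)$. ∎

**Proof of Proposition 5.** We use standard $\varepsilon$-greedy exploration. If $S$ is empty, choose the default arm. Otherwise, with probability $\varepsilon$, let the plain learner choose from $S$ and update it. With the remaining probability, choose greedily among the default value $\tau$ and the predictions $\hat\mu_t(x)$ for $x\in S$. Update the predictor whenever an arm of $S$ is played.

Let $\pi_t$ be the plain learner's current distribution on $S$. The regret of the greedy choice is at most its own prediction error, taken as zero for the default arm, plus

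$$\Big[\max_S\mu-\max_S\hat\mu_t\Big]_+\le\mathbb E_{x\sim\pi_t}\Big[\max_S\mu-\mu(x)+|\hat\mu_t(x)-\mu(x)|\Big].$$

The exploration coins are independent of the past. Summed over rounds and in expectation, the plain regret under $\pi_t$ is therefore at most $\rho/\varepsilon$, and the squared prediction error under $\pi_t$ is at most $\mathcal E/\varepsilon$. By the Cauchy–Schwarz inequality, the total expected regret is at most

$$\varepsilon T+\rho/\varepsilon+\sqrt{T\mathcal E/\varepsilon}+\sqrt{T\mathcal E}.$$

Take $\varepsilon=\sqrt{\rho/T}+(\mathcal E/T)^{1/3}$. If this exceeds $1$, the trivial bound $T$ already proves the claim. ∎
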